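\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Exact Mean-square Analysis of the NLMS and Block Affine Projection Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact mean-square behavior of the regularized block affine projection algorithm for independent colored Gaussian regressors. Projection order one is the normalized least mean squares (NLMS) algorithm, for which closed forms were known. For circular complex inputs we obtain all the moment matrices in closed form, for every order below the filter length, every regularization and every input spectrum, repeated eigenvalues included. The transient, steady-state and tracking performance follow. The key step identifies the expected normalized minors of the data matrix with the outcome probabilities of a race between independent scalar random variables. For real inputs the method reduces all the moments to double integrals. We then bound the exact steady-state excess mean-square error (EMSE) of the unregularized algorithm. It is minimized by white input, and only by white input, at every order and step-size. For the NLMS algorithm it never exceeds the usual separation-principle estimate. It is at least $3/4$ of that estimate for complex inputs and at least $1/2$ for real inputs, and the constant $1/2$ is best possible.
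\end{abstract}

\section{Introduction}
The NLMS algorithm \cite{Nagumo} moves its weight vector toward the hyperplane defined by the newest measurement. Affine projection algorithms \cite{Ozeki,Kratzer} use $K$ measurements at once, which speeds up convergence on colored inputs. Their update contains the inverse of a random $K\times K$ Gram matrix, and this inverse is the main obstacle to an exact analysis.

Energy conservation arguments express the mean-square performance of these filters through three moment matrices of the input \cite{Sayed,Tran,Shin}, but leave the matrices unevaluated. For $K=1$ and Gaussian inputs the moments are ratios of quadratic forms, which have been studied at length \cite{Bershad,Chan,Ahmed}. Al-Naffouri, Moinuddin and Ali \cite{Source} gave closed forms for circular complex inputs with distinct eigenvalues, and the regularized filter is treated in \cite{Eps}. The conclusion of \cite{Source} proposes an extension to affine projection. For $K\ge2$, the closest exact results come from random matrix theory and concern complex inputs without regularization. Marzetta, Tucci and Simon \cite{MTS} obtained, in our notation, the first-moment matrix $\mb A$ from derivatives of ratios of Vandermonde-type determinants. Inverse moments of the Gram matrix, which include the trace of the noise matrix $\mb C$, are found in \cite{MTS,Elkhalil}. The same first moment governs Gaussian sketch-and-project solvers \cite{Gower}, and approximations to it are proved in \cite{DLLM,DR}. We know of no earlier evaluation of all three matrices for colored inputs and $K\ge2$.

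In this work we keep the independent regressors of \cite{Source} and remove its restrictions on the order, the regularization, the spectrum and the field. Theorem~\ref{th:complex}, the main result, gives every entry of the three matrices in closed form for complex inputs. The formulas contain no determinants, and they come with integral representations whose integrands are positive. Theorem~\ref{th:real} covers real inputs. The exact theory also yields inequalities. Theorem~\ref{th:white} shows that white input minimizes the steady-state EMSE at every order. Theorem~\ref{th:sep} determines the sign of the error in the separation-principle formula for the NLMS algorithm \cite{Yousef,Sayed}, and bounds this error uniformly in the filter length, the step-size and the spectrum.

Throughout, each update uses $K$ new regressors, as in the partial-rank algorithm \cite{Kratzer}. Overlapping windows and tapped delay lines make successive data matrices dependent, and we make no exactness claim for them.

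Section~\ref{sec:perf} reduces the performance measures to the moment matrices. Section~\ref{sec:method} explains the method, and Section~\ref{sec:mom} evaluates the moments. The steady-state bounds are proved in Section~\ref{sec:bounds}. Section~\ref{sec:num} works out examples, and Section~\ref{sec:con} concludes.

\section{Performance Analysis of the Block Affine Projection Algorithm}\label{sec:perf}
\subsection{System Model}
Let $M$ be the filter length and let $1\le K<M$. At time $i\ge0$ the filter receives a $K\times M$ data matrix $\mb U_i$ and a response vector
\[
\mb d_i=\mb U_i\mb w_i^o+\mb v_i,\qquad \mb w_i^o=\mb w_{i-1}^o+\mb q_i ,
\]
where $\mb w^o_{-1}$ is deterministic. With step-size $\mu>0$, regularization $\epsilon\ge0$ and $\mb w_{-1}=\mb 0$, the update is
\begin{equation}\label{eq:alg}
\mb w_i=\mb w_{i-1}+\mu\,\mb U_i^*\mb W_i^{-1}(\mb d_i-\mb U_i\mb w_{i-1}),\qquad \mb W_i=\epsilon\mb I+\mb U_i\mb U_i^* .
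\end{equation}
The NLMS algorithm is the case $K=1$, $\epsilon=0$.

The sequences $\{\mb U_i\}$, $\{\mb v_i\}$ and $\{\mb q_i\}$ are i.i.d.\ and independent of one another. The vectors $\mb v_i$ and $\mb q_i$ have zero mean and covariances $\sigma_v^2\mb I$ and $\mb R_q$, with $\sigma_v^2>0$. The rows of $\mb U_i$ are i.i.d.\ zero-mean Gaussian with a positive definite covariance. We work in its eigenbasis, so this covariance is $\Lam=\diag(\lam)$ with $\lam=(\lambda_1,\dots,\lambda_M)^T$. Put
\[
b=\begin{cases}1&\text{for circular complex inputs,}\\ 1/2&\text{for real inputs,}\end{cases}\qquad \nu=M-K+1-1/b .
\]
When $\epsilon=0$ we assume $\nu>0$, which is automatic for complex inputs.

Dropping the time index, we write $\mb U=\mb G\Lam^{1/2}$, where $\mb G$ has i.i.d.\ standard Gaussian entries and columns $\mb g_1,\dots,\mb g_M$. We use the standard facts \cite{Muirhead,Tulino} that $\mb G\mb G^*$ is independent of $(\mb G\mb G^*)^{-1/2}\mb G$, that the latter is uniformly distributed among matrices with orthonormal rows, and that
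\begin{equation}\label{eq:wishart}
E[(\mb G\mb G^*)^{-1}]=\mb I/\nu\qquad(\nu>0).
\end{equation}

\subsection{Mean Square Performance}
Let $\mb P=\mb U^*\mb W^{-1}\mb U$, so that $\mb 0\preceq\mb P\preceq\mb I$. Define
\begin{equation}\label{eq:ABC}
\mb A=2E[\mb P],\qquad B_{kl}=E|P_{kl}|^2,\qquad \mb C=E[\mb U^*\mb W^{-2}\mb U],\qquad \mb F=\mb I-\mu\mb A+\mu^2\mb B .
\end{equation}
For $K=1$ and $\epsilon=0$ these are the matrices of \cite{Source}. The matrix $\mb C$ is finite, by \eqref{eq:wishart} when $\epsilon=0$. Changing the sign of a column of $\mb U$ preserves its law, so $\mb A$ and $\mb C$ are diagonal. We write $\mb A=2\diag(\mb a)$ and $\mb C=\diag(\mb c)$.

The weight error $\tilde{\mb w}_i=\mb w_i^o-\mb w_i$ satisfies
\[
\tilde{\mb w}_i=(\mb I-\mu\mb P_i)(\tilde{\mb w}_{i-1}+\mb q_i)-\mu\mb U_i^*\mb W_i^{-1}\mb v_i .
\]
By the same sign symmetry, $E[(\mb I-\mu\mb P)_{kl}\overline{(\mb I-\mu\mb P)_{km}}]$ vanishes for $l\ne m$, and it equals $F_{kl}$ for $l=m$. Let $\mb x_i$ have entries $E|\tilde w_i(k)|^2$, and let $\bm\rho$ be the diagonal of $\mb R_q$. Independence then gives the exact recursion
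\begin{equation}\label{eq:rec}
\mb x_i=\mb F\mb x_{i-1}+\mb z,\qquad \mb z=\mu^2\sigma_v^2\mb c+\mb F\bm\rho .
\end{equation}
The EMSE is $E[\tilde{\mb w}_i^*\Lam\tilde{\mb w}_i]=\lam^T\mb x_i$, and the mean-square deviation (MSD) is $\mb 1^T\mb x_i$. Since $\mb F$ is symmetric with nonnegative entries, its spectral radius is its largest eigenvalue. Hence \eqref{eq:rec} is stable exactly when $\mb A-\mu\mb B\succ\mb 0$. Table~\ref{tab} collects the resulting measures, which have the familiar form of \cite{Tran,Shin,Source}.

\begin{table}[h]
\caption{Performance measures of algorithm \eqref{eq:alg}. Replacing $\lam^T$ by $\mb 1^T$ gives the MSD.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline Measure & Exact expression & Moments\\
\hline EMSE learning curve & $\lam^T\big(\mb F^{i+1}\mb x_{-1}+\sum_{j=0}^{i}\mb F^j\mb z\big)$ & $\mb A,\mb B,\mb C$\\
\hline Mean stability & $0<\mu<2/\max_k a_k$ & $\mb A$\\
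\hline Mean-square stability & $0<\mu<1/\lambda_{\max}(\mb A^{-1}\mb B)$ & $\mb A,\mb B$\\
\hline Steady-state EMSE $\zeta$ (for $\mb R_q=\mb 0$) & $\mu^2\sigma_v^2\lam^T(\mb I-\mb F)^{-1}\mb c$ & $\mb A,\mb B,\mb C$\\
\hline Tracking EMSE & $\zeta+\lam^T(\mb I-\mb F)^{-1}\mb F\bm\rho$ & $\mb A,\mb B,\mb C$\\
\hline
\end{tabular}
\end{table}

\section{Methodology}\label{sec:method}
For $K\ge2$ the entries of $\mb P$ are ratios of determinants, so the distribution of a ratio of two quadratic forms no longer suffices. We proceed in two steps. The first reduces all the moments to the vector $\mb a$.

\begin{lemma}\label{lem:der}
For $\epsilon>0$,
\begin{equation}\label{eq:der}
B_{kl}=-\lambda_l\frac{\partial a_k}{\partial\lambda_l}\quad(l\ne k),\qquad
c_k=-\frac{\partial a_k}{\partial\epsilon},\qquad
\sum_{l=1}^M B_{kl}=a_k-\epsilon c_k .
\end{equation}
As $\epsilon\downarrow0$, the moments converge to their values at $\epsilon=0$, and the last identity remains true.
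\end{lemma}
\begin{proof}
We have $\mb W=\epsilon\mb I+\sum_j\lambda_j\mb g_j\mb g_j^*$ and $P_{kl}=\sqrt{\lambda_k\lambda_l}\,\mb g_k^*\mb W^{-1}\mb g_l$. Therefore $\lambda_l\,\partial P_{kk}/\partial\lambda_l=-|P_{kl}|^2$ for $l\ne k$, and $\partial P_{kk}/\partial\epsilon=-(\mb U^*\mb W^{-2}\mb U)_{kk}$. These are bounded in modulus by $1$ and $1/\epsilon$, so we may differentiate under the expectation. The last identity is the expected diagonal of $\mb P^2=\mb P-\epsilon\mb U^*\mb W^{-2}\mb U$. The limits follow from bounded convergence for $\mb a$ and $\mb B$, and from monotone convergence for $\mb c$.
\end{proof}

The second step turns $a_k$ into a probability that involves only independent scalars. Let $\epsilon>0$. For $S\subseteq\{1,\dots,M\}$ with $|S|\le K$, let $\mb G_S$ consist of the columns of $\mb G$ indexed by $S$, and put
\[
\omega_S=\frac{\epsilon^{K-|S|}\lambda^S\det(\mb G_S^*\mb G_S)}{\det\mb W},\qquad \lambda^S=\prod_{j\in S}\lambda_j .
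\]
Empty products and determinants equal one. The numerators sum to $\det\mb W$, by the principal-minor expansion of the characteristic polynomial of $\mb U^*\mb U$. These are the weights used in volume sampling \cite{Deshpande}. Since $P_{kk}=\lambda_k\,\partial\ln\det\mb W/\partial\lambda_k$,
\begin{equation}\label{eq:aomega}
a_k=\sum_{S\ni k}E[\omega_S].
\end{equation}

For $s\ge0$ define
\[
h_j(s)=\frac1{1+\lambda_js},\qquad p_j(s)=1-h_j(s),\qquad \Delta(s)=\prod_{j=1}^M(1+\lambda_js).
\]
Let $T_1,\dots,T_M$ be independent, with cumulative distribution functions (CDFs) $p_1,\dots,p_M$. Add the points of an independent Poisson process of rate $\epsilon$ on $(0,\infty)$. Let $\mathcal S$ be the set of indices $j$ for which $T_j$ is among the $K$ earliest of all these points. Without the Poisson process, this race is Ros\'en's Pareto sampling design \cite{Rosen}.

\begin{lemma}\label{lem:race}
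For complex inputs and $\epsilon>0$, we have $E[\omega_S]=\Pr\{\mathcal S=S\}$ whenever $|S|\le K$.
\end{lemma}
The proof is given in Appendix A.

\section{Evaluation of the CDF and Moments}\label{sec:mom}
\subsection{The CDF of the Point Counts}
For $J\subseteq\{1,\dots,M\}$, let $N_J(s)$ count the points of the race in $(0,s]$, omitting the $T_j$ with $j\in J$. Define the nonnegative numbers $e_n^J$ by
\begin{equation}\label{eq:e}
\sum_{n\ge0}e_n^Jz^n=e^{\epsilon z}\prod_{j\notin J}(1+\lambda_jz).
\end{equation}
For $\epsilon=0$ they are elementary symmetric polynomials of the eigenvalues outside $J$. We abbreviate $J=\{k\}$ and $J=\{k,l\}$ by $k$ and $kl$. The probability generating function of $N_J(s)$ is $e^{\epsilon s(z-1)}\prod_{j\notin J}(h_j+p_jz)$, and $p_j=\lambda_jsh_j$. Hence
\begin{equation}\label{eq:pmf}
\Pr\{N_J(s)=n\}=e_n^J\,s^ne^{-\epsilon s}\prod_{j\notin J}h_j(s).
\end{equation}
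The value $H_k(s)=\Pr\{N_k(s)\le K-1\}$ of the CDF of $N_k(s)$ satisfies
\begin{equation}\label{eq:cdfder}
\frac{\partial H_k}{\partial\epsilon}=-s\Pr\{N_k(s)=K-1\},\qquad
\lambda_l\frac{\partial H_k}{\partial\lambda_l}=-p_lh_l\Pr\{N_{kl}(s)=K-1\}\quad(l\ne k).
\end{equation}
The first identity is the usual derivative with respect to a Poisson mean. The second follows from $H_k=\Pr\{N_{kl}\le K-1\}-p_l\Pr\{N_{kl}=K-1\}$ and $\lambda_l\,\partial p_l/\partial\lambda_l=p_lh_l$.

\subsection{Moments for Complex Inputs}
Write $f[t_1,\dots,t_r]=\sum_jf(t_j)/\prod_{i\ne j}(t_j-t_i)$ for a divided difference. At repeated nodes it is defined by continuity, and is then a finite combination of values and derivatives of $f$. With $E_1(t)=\int_t^\infty e^{-u}u^{-1}du$, let
\[
f_m(t)=t^m\varphi(t),\qquad
\varphi(t)=\begin{cases}e^{\epsilon/t}E_1(\epsilon/t),&\epsilon>0,\\ \ln t,&\epsilon=0.\end{cases}
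\]

\begin{theorem}\label{th:complex}
For circular complex inputs, any $1\le K<M$, any $\epsilon\ge0$ and any positive $\lambda_1,\dots,\lambda_M$,
\begin{align}
a_k&=\lambda_k\sum_{n=0}^{K-1}e_n^k\,I_n(k),& c_k&=\lambda_k\,e_{K-1}^k\,I_K(k),\label{eq:ac}\\
B_{kl}&=\lambda_k\lambda_l\,e_{K-1}^{kl}\,I_K(k,l)\quad(l\ne k),& B_{kk}&=a_k-\epsilon c_k-\sum_{l\ne k}B_{kl},\label{eq:B}
\end{align}
where, for $0\le n\le K$,
\begin{align}
I_n(k)&=\int_0^\infty\frac{s^ne^{-\epsilon s}h_k(s)}{\Delta(s)}\,ds=(-1)^nf_{M-1-n}[\lambda_1,\dots,\lambda_M,\lambda_k],\label{eq:I1}\\
I_K(k,l)&=\int_0^\infty\frac{s^Ke^{-\epsilon s}h_k(s)h_l(s)}{\Delta(s)}\,ds=(-1)^Kf_{M-K}[\lambda_1,\dots,\lambda_M,\lambda_k,\lambda_l].\label{eq:I2}
\end{align}
Thus every entry of Table~\ref{tab} is explicit.
\end{theorem}
\begin{proof}
First let $\epsilon>0$. By \eqref{eq:aomega} and Lemma~\ref{lem:race}, $a_k=\Pr\{k\in\mathcal S\}$. This event occurs when at most $K-1$ other points precede $T_k$. The density of $T_k$ is $\lambda_kh_k^2$, so
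\begin{equation}\label{eq:aint}
a_k=\lambda_k\int_0^\infty h_k(s)^2H_k(s)\,ds .
\end{equation}
Inserting \eqref{eq:pmf} gives the formula for $a_k$. The derivatives in \eqref{eq:cdfder} are bounded in $s$, locally uniformly in $\epsilon>0$ and $\lam$, so \eqref{eq:aint} may be differentiated under the integral. Lemma~\ref{lem:der} gives
\[
c_k=\lambda_k\int_0^\infty s\,h_k^2\Pr\{N_k(s)=K-1\}\,ds,\qquad
B_{kl}=\lambda_k\lambda_l\int_0^\infty s\,h_k^2h_l^2\Pr\{N_{kl}(s)=K-1\}\,ds ,
\]
and also the formula for $B_{kk}$. A second use of \eqref{eq:pmf} completes \eqref{eq:ac} and \eqref{eq:B}. Each $e_n^J$ is a polynomial in $\epsilon$. The integrands in \eqref{eq:I1} and \eqref{eq:I2} are $O(s^{K-M-1})$ at infinity, uniformly in $\epsilon\ge0$. Letting $\epsilon\downarrow0$ therefore proves these formulas for $\epsilon=0$ as well.

It remains to evaluate the integrals. For distinct positive $t_1,\dots,t_r$ and $0\le n\le r-2$, partial fractions give
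\[
\frac{s^n}{\prod_j(1+t_js)}=(-1)^n\sum_{j=1}^r\frac{t_j^{\,r-1-n}}{\prod_{i\ne j}(t_j-t_i)}\cdot\frac1{1+t_js}.
\]
For $\epsilon>0$ we have $\int_0^\infty e^{-\epsilon s}(1+ts)^{-1}ds=\varphi(t)/t$, whence
\begin{equation}\label{eq:dd}
\int_0^\infty\frac{s^ne^{-\epsilon s}}{\prod_j(1+t_js)}\,ds=(-1)^nf_{r-2-n}[t_1,\dots,t_r].
\end{equation}
As $\epsilon\downarrow0$, $e^{\epsilon/t}E_1(\epsilon/t)=\ln t-\ln\epsilon-\gamma+o(1)$, where $\gamma$ is Euler's constant. A divided difference on $r$ nodes annihilates $t^{r-2-n}$, so the terms $-\ln\epsilon-\gamma$ drop out and \eqref{eq:dd} holds at $\epsilon=0$ too. Both sides are continuous in the nodes, so repeated nodes are allowed. Take $r=M+1$ and $r=M+2$.
\end{proof}

For $\epsilon=0$ and distinct eigenvalues, we may replace $\ln t$ by $\ln(t/\lambda_k)$ in \eqref{eq:I1}. If $f(\lambda_k)=0$, then $f[\lambda_1,\dots,\lambda_M,\lambda_k]$ is the divided difference of $f(t)/(t-\lambda_k)$ on $\lambda_1,\dots,\lambda_M$. Using also $h_l-h_k=(\lambda_k-\lambda_l)sh_kh_l$, we obtain
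\begin{equation}\label{eq:logs}
I_n(k)=(-1)^n\sum_{j=1}^M\frac{\lambda_j^{M-1-n}}{\prod_{i\ne j}(\lambda_j-\lambda_i)}\cdot\frac{\ln(\lambda_j/\lambda_k)}{\lambda_j-\lambda_k},\qquad
I_K(k,l)=\frac{I_{K-1}(l)-I_{K-1}(k)}{\lambda_k-\lambda_l},
\end{equation}
where the logarithmic quotient is read as $1/\lambda_k$ for $j=k$. At $K=1$, the quantity $a_k/\lambda_k=I_0(k)$ is the first moment found in \cite[Sec.~IV-B]{Source}. The matrix $\mb C$ is computed there through $E\|\mb u\|^{-4}$, for a regressor $\mb u$. The expression printed for that moment in \cite[Sec.~IV-D]{Source} equals one for every spectrum, which contradicts scaling. Formula \eqref{eq:ac} replaces that step and needs no hypergeometric functions.

\subsection{Moments for Real Inputs}
For $K=1$ the real moments are classical single integrals \cite{Bershad,Chan}, recalled in \eqref{eq:K1} below. Two integrations suffice at every higher order.

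\begin{theorem}\label{th:real}
For real inputs, $2\le K<M$ and $\epsilon>0$,
\begin{equation}\label{eq:real}
a_k=\frac18\int_0^\infty\!\!\int_0^\infty\frac{(st)^{(K-3)/2}\,|s-t|\,e^{-\epsilon(s+t)/2}}{\sqrt{\Delta(s)\Delta(t)}}\;\Psi_k(s,t)\,ds\,dt ,
\end{equation}
where $\Psi_k(s,t)$ is the coefficient of $\alpha\beta z^K$ in
\[
e^{\epsilon z(1+\alpha+\beta)}\,\eta_k\prod_{j\ne k}(1+\eta_j),\qquad \eta_j=\lambda_jz\big(1+\alpha h_j(s)+\beta h_j(t)\big).
\]
The matrices $\mb B$ and $\mb C$ follow from \eqref{eq:der} by differentiating under the integral sign. The moments at $\epsilon=0$ are the limits as $\epsilon\downarrow0$.
\end{theorem}
The proof is given in Appendix B.

\section{Bounds on the Steady-State EMSE}\label{sec:bounds}
In this section $\epsilon=0$ and $\mb R_q=\mb 0$, and the input is real or complex. Let $\mb D=\diag(\mb a)$ and $\mb L=\mb D-\mb B$. By Lemma~\ref{lem:der}, $\mb L\mb 1=\mb 0$, and so
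\begin{equation}\label{eq:lap}
\mb r^T\mb L\mb y=\sum_{k<l}B_{kl}(r_k-r_l)(y_k-y_l)
\end{equation}
for all real vectors $\mb r,\mb y$. Also $\sum_ka_k=\Tr\mb P=K$. Each $B_{kl}$ is positive, because $P_{kl}$ is a rational function of $\mb G$ and its conjugate that does not vanish identically. From $\mb I-\mb F=\mu(2-\mu)\mb D+\mu^2\mb L$ we recover the stability range $0<\mu<2$. In this range,
\begin{equation}\label{eq:zeta}
\zeta=\theta\sigma_v^2\,\lam^T\mb y,\qquad (\mb D+\theta\mb L)\mb y=\mb c,\qquad \theta=\frac{\mu}{2-\mu}.
\end{equation}
From now on $r_k=\lambda_k/a_k$.

\subsection{White Input Is Optimal at Every Order}
\begin{theorem}\label{th:white}
For every order $K$ with $\nu>0$ and every $0<\mu<2$,
\[
\zeta\ \ge\ \frac{\mu\sigma_v^2}{2-\mu}\cdot\frac M\nu ,
\]
with equality if and only if $\lambda_1=\dots=\lambda_M$.
\end{theorem}
For $K=1$, the optimality of white input is the extreme case of the Schur-convexity reported in \cite{Schur}. The proof below is independent of that work and uses no approximation.

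\begin{proof}
Write $\mb U=\mb Q\mb Z$, with $\mb Q=(\mb G\mb G^*)^{1/2}$ and $\mb Z=\mb Q^{-1}\mb G\Lam^{1/2}$. These factors are independent. Let $\mb Z^\dagger=\mb Z^*(\mb Z\mb Z^*)^{-1}$. Then $\mb P=\mb Z^\dagger\mb Z$ and $\mb U^*\mb W^{-1}=\mb Z^\dagger\mb Q^{-1}$. By \eqref{eq:wishart}, the $k$th row of $\mb Z^\dagger$ has expected squared norm $\nu c_k$. The $k$th column of $\mb Z$ has expected squared norm $\lambda_kK/M$. Their product is $P_{kk}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\frac{c_k}{a_k}\ge\frac{M}{K\nu}\cdot\frac1{r_k}.
\end{equation}

The matrix $\mb D+\theta\mb L$ is strictly diagonally dominant, with positive diagonal and negative off-diagonal entries. Its Neumann series shows that its inverse has positive entries. Hence $\bm\Gamma=\mb D(\mb D+\theta\mb L)^{-1}\mb D$ is symmetric with positive entries. Since $\mb L\mb 1=\mb 0$, we have $\bm\Gamma\mb 1=\mb a$, so these entries sum to $K$. Now \eqref{eq:zeta} and \eqref{eq:cs} give
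\[
\lam^T\mb y=\sum_{k,l}\Gamma_{kl}\,r_k\frac{c_l}{a_l}
\ \ge\ \frac M{K\nu}\sum_{k,l}\Gamma_{kl}\,\frac12\Big(\frac{r_k}{r_l}+\frac{r_l}{r_k}\Big)\ \ge\ \frac M\nu .
\]

For white input $\mb Z^\dagger=\mb Z^*/\lambda_1$ and the $r_k$ are equal, so equality holds throughout. Conversely, equality forces the $r_k$ to be equal. Suppose that $\lambda_k\ne\lambda_l$, and let $\mb W'$ be $\mb W$ with these two eigenvalues exchanged. Almost surely $\mb W'\ne\mb W$, and then $\Tr[(\mb W'-\mb W)(\mb W^{-1}-\mb W'^{-1})]>0$. By the symmetry between $\mb g_k$ and $\mb g_l$, the expectation of this trace is $2(\lambda_l-\lambda_k)(1/r_k-1/r_l)$. Thus $r_k\ne r_l$.
\end{proof}

\subsection{The Error of the Separation Principle}
Let $K=1$, let $\mb u$ be a regressor, and put $\Theta=E\|\mb u\|^{-2}$. The separation principle yields the widely used estimate \cite{Yousef,Sayed}
\[
\zeta_{\rm sep}=\frac{\mu\sigma_v^2}{2-\mu}\,\Theta\Tr\Lam .
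\]

\begin{theorem}\label{th:sep}
Consider the NLMS algorithm with $\nu>0$, any $0<\mu<2$ and any spectrum. Then
\[
\max\Big\{\kappa,\ 1-\frac{\lambda_{\max}}{b\Tr\Lam}\Big\}\ \le\ \frac{\zeta}{\zeta_{\rm sep}}\ \le\ 1,
\]
where $\kappa=3/4$ for complex inputs and $\kappa=1/2$ for real inputs. The upper bound is attained if and only if the input is white. For real inputs the constant $1/2$ is best possible for every $M\ge3$.
\end{theorem}
\begin{proof}
Order the eigenvalues so that $\lambda_1\ge\dots\ge\lambda_M$. For a standard Gaussian $g$ we have $Ee^{-bs\lambda_j|g|^2}=h_j^b$ and $E[|g|^2e^{-bs\lambda_j|g|^2}]=h_j^{b+1}$. Insert $W^{-1}=b\int_0^\infty e^{-bsW}ds$ and $W^{-2}=b^2\int_0^\infty se^{-bsW}ds$ into \eqref{eq:ABC}, with $W=\|\mb u\|^2$. This gives $\Theta=b\int_0^\infty\Delta^{-b}ds$ and
\begin{equation}\label{eq:K1}
a_k=\Theta\lambda_k\av{h_k},\qquad c_k=b\Theta\av{p_k},\qquad B_{kl}=b\Theta\lambda_k\av{h_kp_l}\quad(l\ne k),
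\end{equation}
where $\av{\cdot}$ is the mean under the probability density proportional to $\Delta(s)^{-b}$ on $(0,\infty)$. In particular, $r_k=1/(\Theta\av{h_k})$ is nonincreasing in $k$. Since $\Tr\mb C=\Theta$, we also have $\sum_k\av{p_k}=1/b$.

\emph{Step 1: $y_1\le\dots\le y_M$.} Let $\chi(s)=\sum_lp_l(s)$. By \eqref{eq:K1}, the system in \eqref{eq:zeta} reads $\mb y=\mathcal T(\mb y)$, where
\[
\mathcal T(\mb y)_k=\frac{\av{h_k(1+b\theta\chi)\,\xi}}{\av{h_k(1+b\theta\chi)}},\qquad
\xi(s)=\frac{bs}{1+b\theta\chi(s)}+\frac{b\theta\chi(s)}{1+b\theta\chi(s)}\cdot\frac{\sum_lp_l(s)y_l}{\chi(s)} .
\]
The affine map $\mathcal T$ is a contraction in the maximum norm, because its coefficients are positive with row sums below one. We show that it preserves the closed cone $0\le y_1\le\dots\le y_M$. We use the standard fact that reweighting a distribution by a nondecreasing function does not decrease the mean of another nondecreasing function.

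Let $\mb y$ lie in the cone. The first term of $\xi$ is strictly increasing, since $\chi(s)/s$ is decreasing. The factor $b\theta\chi/(1+b\theta\chi)$ is increasing. For $s<s'$, the ratio $p_l(s')/p_l(s)$ is nondecreasing in $l$, so the nonnegative average $\sum_lp_l(s)y_l/\chi(s)$ is nondecreasing in $s$. Hence $\xi$ is positive and strictly increasing. For $k<l$ the ratio $h_l(s)/h_k(s)$ is nondecreasing in $s$, and strictly increasing if $\lambda_k>\lambda_l$. Therefore $0\le\mathcal T(\mb y)_k\le\mathcal T(\mb y)_l$. So the fixed point lies in the cone, and it satisfies $y_k<y_l$ whenever $\lambda_k>\lambda_l$.

\emph{Step 2: the upper bound.} Summing the equations in \eqref{eq:zeta} gives $\sum_ka_ky_k=\Theta$. The weights $a_k$ sum to one, and $\mb r$ and $\mb y$ are oppositely ordered. Chebyshev's sum inequality yields
\[
\lam^T\mb y=\sum_ka_kr_ky_k\le\Big(\sum_ka_kr_k\Big)\Big(\sum_ka_ky_k\Big)=\Theta\Tr\Lam .
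\]
This is an equality for white input. Otherwise $r_1>r_M$ and $y_1<y_M$, and it is strict.

\emph{Step 3: the lower bound.} By \eqref{eq:lap} and Step 1, $\mb r^T\mb L\mb y\le0$. Put $\tau=\av{p_1}\in(0,1)$. Then
\[
\lam^T\mb y=\mb r^T\mb c-\theta\,\mb r^T\mb L\mb y\ \ge\ \mb r^T\mb c=b\sum_k\frac{\av{p_k}}{\av{h_k}}\ \ge\ \frac{b\tau}{1-\tau}+1-b\tau ,
\]
where we used $\av{h_k}\le1$ for $k\ge2$ and $\sum_k\av{p_k}=1/b$. On the other hand,
\[
1=\sum_ka_k=\Theta\sum_k\lambda_k\av{h_k}\ge(1-\tau)\,\Theta\Tr\Lam .
\]
Together these give $\zeta/\zeta_{\rm sep}\ge1-\tau+b\tau^2$. On $[0,1]$ the right side has minimum $3/4$ for $b=1$ and $1/2$ for $b=1/2$. Moreover, $\av{p_k}=\lambda_k\av{sh_k}\ge\lambda_k\tau/\lambda_1$. Summing over $k$ gives $\tau\le\lambda_1/(b\Tr\Lam)$, which proves the other lower bound.

\emph{Step 4: sharpness for real inputs.} As $\mu\to0$, $\lam^T\mb y\to\mb r^T\mb c$. Take $\lam=(1,\delta,\dots,\delta)^T$ and then let $\delta\downarrow0$. We have $a_1\to1$ by bounded convergence and $\Theta\to\infty$ by monotone convergence. So $\av{h_1}=a_1/\Theta\to0$ and $\tau\to1$. Thus $r_1c_1/\Theta=\tau/(2a_1)\to1/2$. For $k\ge2$, $\av{p_k}=(2-\tau)/(M-1)\to1/(M-1)<1$, so $r_kc_k$ stays bounded. Hence $\mb r^T\mb c/(\Theta\Tr\Lam)\to1/2$.
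\end{proof}

\section{Numerical Results}\label{sec:num}
The following examples use complex inputs and $\epsilon=0$. They are evaluations of the formulas above, not simulations.

For $\Lam=\mb I$ the integrals in Theorem~\ref{th:complex} are beta integrals, and they give
\[
a_k=\frac KM,\qquad c_k=\frac K{M(M-K)},\qquad B_{kl}=\frac{K(M-K)}{M(M^2-1)}\quad(l\ne k).
\]
These agree with \eqref{eq:wishart} and with the known moments of a uniformly distributed projection of rank $K$.

Next let $M=3$, $K=2$, $\lam=(1,2,4)^T$ and $\ell=\ln2$. From \eqref{eq:logs},
\begin{align*}
\mb a&=\Big(\tfrac{28}9\ell-\tfrac53,\ \ 3-\tfrac{10}3\ell,\ \ \tfrac23+\tfrac29\ell\Big)^T,\qquad
\mb c=\Big(2-\tfrac73\ell,\ \ \tfrac{25}6\ell-\tfrac52,\ \ \tfrac12-\tfrac13\ell\Big)^T,\\
B_{12}&=\tfrac{88}9\ell-\tfrac{20}3,\qquad B_{13}=\tfrac{20}{27}\ell-\tfrac49,\qquad B_{23}=\tfrac83-\tfrac{34}9\ell .
\end{align*}
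Here $\mb I-\mb P$ has the law of the projection onto one Gaussian vector with covariance $\Lam^{-1}$. The values $1-a_k$ and $B_{kl}$ above agree with the $K=1$ formulas for that covariance. At $\mu=1$, \eqref{eq:zeta} gives $\zeta\approx3.315\,\sigma_v^2$, while the minimum in Theorem~\ref{th:white} is $3\sigma_v^2$.

Finally, for the NLMS algorithm with $\lam=(1,0.01)^T$, the ratio $\zeta/\zeta_{\rm sep}$ tends to about $0.871$ as $\mu\to0$. The best constant $\kappa$ for complex inputs therefore lies between $0.75$ and $0.88$.

\section{Conclusion}\label{sec:con}
We extended the exact mean-square theory of the NLMS algorithm to block affine projection of any order below the filter length, with any regularization and any input spectrum. The moments are in closed form for complex Gaussian inputs and reduce to double integrals for real ones. Without regularization, white input minimizes the steady-state EMSE at every order. The separation principle overestimates the EMSE of the NLMS algorithm by a factor of at most $4/3$ for complex inputs and $2$ for real inputs. We have not determined the best factor in the complex case, and we have not treated overlapping data windows.

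\section*{Appendix A: Proof of Lemma~\ref{lem:race}}
Let $|S|=m\le K$. We use the Gaussian integral $1/\det\mb W=\pi^{-K}\int_{\mathbb C^K}e^{-\mb x^*\mb W\mb x}d\mb x$. By Tonelli's theorem,
\[
E[\omega_S]=\epsilon^{K-m}\lambda^S\,\pi^{-K}\int_{\mathbb C^K}E\big[\det(\mb G_S^*\mb G_S)\,e^{-\mb x^*\mb W\mb x}\big]\,d\mb x .
\]
Multiplying $\mb G$ on the left by a unitary matrix changes neither its law nor $\mb G_S^*\mb G_S$. So the inner expectation depends only on $s=\|\mb x\|^2$, and we may place $\mb x$ on the first coordinate axis. The measure $\pi^{-K}d\mb x$ becomes $s^{K-1}ds/(K-1)!$, and $\mb x^*\mb W\mb x=\epsilon s+s\sum_j\lambda_j|G_{1j}|^2$.

Weighting the law of $G_{1j}$ by $e^{-s\lambda_j|G_{1j}|^2}$ gives $h_j$ times a circular Gaussian law of variance $h_j$. The inner expectation is therefore $e^{-\epsilon s}\Delta(s)^{-1}\tilde E\det(\mb G_S^*\mb G_S)$. Under $\tilde E$ the entries of $\mb G$ remain independent, with variances $h_j$ in the first row and $1$ elsewhere.

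By the Cauchy--Binet formula, $\det(\mb G_S^*\mb G_S)$ is the sum of the squared moduli of the $m\times m$ minors of $\mb G_S$. For independent zero-mean entries, the expected squared modulus of a determinant is the permanent of the matrix of variances. Separating the minors that avoid the first row from those that use it, we get
\[
\tilde E\det(\mb G_S^*\mb G_S)=\binom{K-1}{m}m!+\binom{K-1}{m-1}(m-1)!\sum_{j\in S}h_j
=\frac{(K-1)!}{(K-m)!}\Big(K-m+\sum_{j\in S}h_j\Big),
\]
where the sum term is absent for $m=0$. Since $\lambda^Ss^m/\Delta=\prod_{j\in S}p_j\prod_{j\notin S}h_j$, it follows that
\begin{equation}\label{eq:omega}
E[\omega_S]=\int_0^\infty\frac{e^{-\epsilon s}(\epsilon s)^{K-m}}{(K-m)!}\prod_{j\in S}p_j\prod_{j\notin S}h_j\;\Big(K-m+\sum_{j\in S}h_j\Big)\frac{ds}s .
\end{equation}

Now decompose the event $\mathcal S=S$ according to the time $s$ of the $K$th point of the race. The points in $(0,s]$ must be the $T_j$ with $j\in S$, together with $K-m$ Poisson points. If the $K$th point is a Poisson point, which requires $m<K$, the density is
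\[
\epsilon\,\frac{e^{-\epsilon s}(\epsilon s)^{K-m-1}}{(K-m-1)!}\prod_{j\in S}p_j\prod_{j\notin S}h_j .
\]
This is the term $K-m$ in \eqref{eq:omega}. If the $K$th point is $T_j$, the factor $p_j$ is replaced by its derivative $p_jh_j/s$, which gives the term $h_j$. Hence \eqref{eq:omega} equals $\Pr\{\mathcal S=S\}$. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{th:real}}
For a real positive definite $\mb W$,
\[
\frac1{\det\mb W}=(2\pi)^{-K}\int_{\mathbb R^{K\times2}}e^{-\Tr(\mb X^T\mb W\mb X)/2}\,d\mb X .
\]
Insert this in $E[\omega_S]$, with $|S|=m$. By orthogonal invariance, the inner expectation depends only on the eigenvalues $s,t$ of $\mb X^T\mb X$, and we may take $\mb X\mb X^T=\diag(s,t,0,\dots,0)$. For a standard Gaussian $K\times2$ matrix these eigenvalues, unordered, have density \cite{Muirhead}
\[
\frac{(st)^{(K-3)/2}\,|s-t|\,e^{-(s+t)/2}}{8\,(K-2)!},\qquad s,t>0 .
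\]
So $(2\pi)^{-K}d\mb X$ becomes this density without its exponential factor.

The weight $e^{-\Tr(\mb X^T\mb W\mb X)/2}$ produces the factor $e^{-\epsilon(s+t)/2}(\Delta(s)\Delta(t))^{-1/2}$. It changes the variances in the first two rows of $\mb G$ to $h_j(s)$ and $h_j(t)$. Sort the minors of $\mb G_S$ by whether they use neither, one or both of these rows. As in Appendix A,
\begin{align*}
\tilde E\det(\mb G_S^T\mb G_S)=\frac{(K-2)!}{(K-m)!}\Big[&(K-m)(K-m-1)+(K-m)\sum_{j\in S}\big(h_j(s)+h_j(t)\big)\\
&+\sum_{i,j\in S,\ i\ne j}h_i(s)h_j(t)\Big].
\end{align*}
The bracket is the coefficient of $\alpha\beta$ in $(1+\alpha+\beta)^{K-m}\prod_{j\in S}(1+\alpha h_j(s)+\beta h_j(t))$. Multiplying by $\epsilon^{K-m}\lambda^S$ and summing over $S\ni k$ gives $(K-2)!\,\Psi_k(s,t)$. Together with \eqref{eq:aomega}, this proves \eqref{eq:real}.

Locally uniformly in $\lam$ and $\epsilon>0$, the integrand of \eqref{eq:real} and its first derivatives in these parameters are bounded by a constant times $(st)^{(K-3)/2}(1+s+t)^2e^{-\epsilon(s+t)/2}$. This justifies differentiation under the integral sign, and Lemma~\ref{lem:der} gives the remaining statements. \hfill$\square$

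\end{document}
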